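\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PT}{\mathcal{P}_{T_x\M}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{Riemannian Smoothing Extrapolation Algorithms with Subpolynomial Complexity
for Nonsmooth Optimization on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Wu, Hu and Deng showed that a Riemannian smoothing gradient method finds a generalized $\epsilon$-stationary point of $f(x)+h(\A x)$ on a compact submanifold in $\mathcal{O}(\epsilon^{-3})$ iterations. We prove that the exponent drops to zero when the data are definable in an o-minimal structure. A single deterministic black-box algorithm needs only $\mathcal{O}(\epsilon^{-\eta})$ oracle calls and arithmetic operations, for every $\eta>0$. It requires no genericity, growth condition or constraint qualification, and $h$ need not be weakly convex or Lipschitz continuous. The bound is uniform over definable families, and in this form it is optimal: no descent algorithm can replace it by a fixed subpolynomial rate. Without definability, under the original assumptions, a randomized method needs $\mathcal{O}(\epsilon^{-2d/(d+4)}\log(1/\epsilon))$ oracle calls on a $d$-dimensional manifold. All constants depend on the dimension.
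\end{abstract}

\section{Introduction}
This paper is about the composite problem
\begin{equation}\label{prob}
\min_{x\in\M}\ \varphi(x):=f(x)+h(\A x).
\end{equation}
Here $\M\subset\R^n$ is a compact submanifold, $f$ is smooth, $\A:\R^n\to\R^p$ is linear, and the nonsmooth function $h$ is accessed through its proximal mapping. Sparse principal component analysis and the compressed modes problem are standard examples.

Peng, Wu, Hu and Deng \cite{PWHD} replace $h$ by its Moreau envelope and take Riemannian gradient steps. For weakly convex Lipschitz $h$ and surjective $\A$, they reach a generalized $\epsilon$-stationary point in $\mathcal{O}(\epsilon^{-3})$ steps. The examples above have a further property which that analysis does not use: they are \emph{definable} in an o-minimal structure. The same holds for any model built by finitely many operations from polynomials, absolute values, maxima, powers, exponentials, logarithms and analytic functions on compact boxes. We show that this property makes the complexity smaller than every power of $1/\epsilon$, and that the algorithm need not know how the model was built.

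\subsection{Related works}
\subsubsection{Smoothing and splitting methods on manifolds}
The method of \cite{PWHD} extends the variable smoothing of B\"ohm and Wright \cite{BW}; see also Beck and Rosset \cite{BR}. The order $\epsilon^{-3}$ was later obtained for augmented Lagrangian methods \cite{DHWW} and inexact proximal linear methods \cite{HLQP,ZYMX}. For convex $h$ and $\A=\mathcal I$, the manifold proximal gradient method \cite{CMSZ} takes $\mathcal{O}(\epsilon^{-2})$ outer steps, each with a subproblem to solve. Recently Si, Deng and Huang \cite{SDH} obtained $\mathcal{O}(\epsilon^{-2})$ with a single loop, under a normal compatibility condition on $(\M,h)$.

\subsubsection{Computational complexity in fixed dimension}
Vavasis \cite{Vav} observed that a grid search improves on gradient descent for smooth functions on a cube, and he proved a lower bound of order $\epsilon^{-1/2}$ on the square. The bounds were refined in \cite{BM,HZ}. Ou \cite{Ou} has determined the randomized exponent on the cube for $d\ge3$ and the deterministic exponent for $d\geq4$. A fixed-dimensional search method for weakly convex functions appears in \cite{Gaps}. The lower bounds in these works show that fixing the dimension is not enough for a subpolynomial rate.

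\subsubsection{Definable problems and ravine methods}
For smooth definable functions with bounded gradient trajectories, the smallest gradient norm of gradient descent decays like $o(1/k)$ \cite{Josz}. Rates from the Kurdyka--{\L}ojasiewicz inequality are linear for exponents up to $1/2$ and polynomial otherwise \cite{AB}. Nearly linear local rates are known under quadratic or quartic growth \cite{DJ,DDJ}. We know of no earlier subpolynomial bound for a black-box method on all definable problems, even for $h=0$.

Our method is a nested, higher-order version of the ravine method of Gelfand and Tsetlin \cite{GT}, which extrapolates through points on the floor of a valley. It is also related to predictor--corrector continuation \cite{AG}. The analysis borrows two ideas from tame geometry: neighborhoods of null sets have small volume \cite{YC}, and bounded curves split into few nearly polynomial arcs \cite{YC,PW}.

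\subsection{Main contributions}
\begin{enumerate}
\item For definable data, one deterministic algorithm finds a generalized $\epsilon$-stationary point at total cost $\mathcal{O}(\epsilon^{-\eta})$ for every $\eta>0$ (Theorem \ref{thm:main}). This is our main result. It also covers penalties excluded in \cite{PWHD}, such as the capped $\ell_1$, $\ell_{1/2}$ and $\ell_0$ penalties.
\item The uniform version of this statement is optimal among descent algorithms. In particular, it cannot be improved to a polylogarithmic bound (Theorem \ref{thm:lower}).
\item For all problems considered in the deterministic part of \cite{PWHD}, definable or not, an expected number of $\mathcal{O}(\epsilon^{-2d/(d+4)}\log(1/\epsilon))$ oracle calls suffices, where $d=\dim\M$ (Theorem \ref{thm:general}). This combines Vavasis' grid with Aldous' sampling \cite{Ald}. In view of \cite{Ou}, we claim no novelty for its smooth case.
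\end{enumerate}
These results concern the dependence on $\epsilon$ for a fixed manifold. Unlike the method of \cite{PWHD}, ours use function values. The constant in Theorem \ref{thm:main} is not explicit and grows extremely fast with $n$ and $1/\eta$, so we make no claim of practical efficiency. We do not treat stochastic oracles.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $Q_j=[0,1]^j$. The letters $C,c$ denote positive constants that may change from line to line. They do not depend on the tolerances or on the smoothing parameter. A subscript, as in $C_m$, indicates an additional dependence.

\section{Preliminaries}
\subsection{Riemannian optimization}
Let $\M$ be a compact smooth submanifold of $\R^n$ without boundary, of dimension $d\ge1$. We denote by $\PT$ the orthogonal projection onto the tangent space, so that $\grad F(x)=\PT\nabla F(x)$.

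By the tubular neighborhood theorem, there is $r_0>0$ such that the nearest point projection $\pi$ onto $\M$ is smooth near $U=\{w:\dist(w,\M)\le2r_0\}$. For $w\in U$ and $x=\pi(w)$, the vector $w-x$ is normal at $x$. The derivative $D\pi(w)$ maps into $T_x\M$ and vanishes on the normal space. Since $D\pi(x)=\PT$, we may decrease $r_0$ so that
\begin{equation}\label{eq:Dpi}
\|D\pi(w)-\PT\|\le 1/2 .
\end{equation}
We also use the standard bound $\|(\mathcal I-\PT)(x'-x)\|\le C\|x'-x\|^2$ for $x,x'\in\M$.

\subsection{Subdifferential and Moreau envelope}
Let $\partial h$ be the limiting subdifferential. For $\mu>0$, set
\[
h_\mu(u)=\min_z\Big\{h(z)+\frac1{2\mu}\|z-u\|^2\Big\},\qquad F_\mu=f+h_\mu\circ\A,
\]
and let $\prox_{\mu h}(u)$ be the set of minimizers. The next assumption is in force throughout.

\begin{assumption}\label{as:basic}
The manifold $\M$ is as above, and $f:\R^n\to\R$ has an $\ell_{\nabla f}$-Lipschitz gradient. The function $h:\R^p\to\R$ is lower semicontinuous and bounded on bounded sets, and $h\ge-c_h(1+\|\cdot\|)$ for some $c_h\geq0$.
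\end{assumption}

The hypothesis on $h$ in \cite{PWHD} is the following stronger one. We use it only where stated.

\begin{assumption}\label{as:wc}
The function $h$ is $\ell_h$-Lipschitz and $\rho$-weakly convex, that is, $h+\frac\rho2\|\cdot\|^2$ is convex.
\end{assumption}

An \emph{oracle call} returns either $f(x)$ and $\nabla f(x)$, or a point $z\in\prox_{\mu h}(u)$ and $h(z)$. If the proximal point is not unique, the oracle uses a fixed but arbitrary selection. The \emph{cost} of an algorithm is its total number of oracle calls, evaluations of $\dist(\cdot,\M)$, $\pi$ and $D\pi$, and arithmetic operations and comparisons on real numbers.

We assume that $r_0$ is known, along with upper bounds for $\ell_{\nabla f}$, $c_h$, $\|\A\|$, and the suprema of $\|x\|$, $|f|$, $\|\nabla f\|$ and $|h\circ\A|$ on $\M$. We call these the \emph{data bounds}.

\begin{lemma}\label{lem:moreau}
There are $C_0,H$, depending only on the data bounds, with the following property. Let $0<\mu\le1$, $x\in\M$, $z\in\prox_{\mu h}(\A x)$, $\zeta=(\A x-z)/\mu$ and $b=\nabla f(x)+\A^*\zeta$. Then $\zeta\in\partial h(z)$, $\|\A x-z\|\le C_0\sqrt\mu$, $|F_\mu(x)|\le H$, $\|b\|\le C_0/\mu$, and
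\begin{equation}\label{eq:upper}
F_\mu(x')\le F_\mu(x)+\langle b,x'-x\rangle+(C_0/\mu)\|x'-x\|^2\qquad(x'\in\R^n).
\end{equation}
\end{lemma}
\begin{proof}
The inclusion is Fermat's rule. With $u=\A x$ we have
\[
\|z-u\|^2/(2\mu)\le h(u)-h(z)\le C+c_h\|z-u\|,
\]
so $\|z-u\|\le C\sqrt\mu$. This bounds $b$. It also bounds $F_\mu(x)$, because $h(z)\le h_\mu(u)\le h(u)$. Finally, \eqref{eq:upper} follows from the smoothness of $f$ and from expanding $h_\mu(u')\le h(z)+\|z-u'\|^2/(2\mu)$ around $u$.
\end{proof}

\subsection{Definable functions}
An o-minimal structure is a collection of subsets of the spaces $\R^j$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\R$ are exactly the finite unions of intervals and points.

A function is definable if its graph is. A \emph{definable family} consists of the fibers of one definable set or function over finitely many real parameters. Definable sets are Borel, and anything described by a first-order formula in definable objects is definable. We use two standard facts \cite{vdD,vdDM}.
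\begin{itemize}
\item[(O1)] In a definable family of subsets of $\R$, the number of connected components is bounded.
\item[(O2)] For a definable family of functions $[0,1]\to\R$ and an integer $k$, there is $N_k$ with the following property. After removing at most $N_k$ points, each member is $C^{k+1}$, and its derivatives of orders $1,\dots,k+1$ have constant sign (possibly zero) on each remaining interval.
\end{itemize}

\begin{assumption}\label{as:def}
The manifold $\M$ and the functions $f,h$ are definable in a common o-minimal structure.
\end{assumption}

\begin{lemma}\label{lem:der}
Let $\gamma:[t-r,t+r]\to[0,1]$ be $C^{k+1}$, with $\gamma^{(k)}$ and $\gamma^{(k+1)}$ of constant sign. Then $|\gamma^{(k)}(t)|\le(2k/r)^k$.
\end{lemma}
\begin{proof}
The function $|\gamma^{(k)}|$ is monotone, so it is at least $|\gamma^{(k)}(t)|$ on one half of the interval. The $k$-th finite difference with step $r/k$ on that half is at most $2^k$ in absolute value. It equals $(r/k)^k\gamma^{(k)}(t')$ for some $t'$ in that half.
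\end{proof}

\section{Stationary points}
A point $x\in\M$ is $\epsilon$-stationary if $\dist(0,\PT(\nabla f(x)+\A^*\partial h(\A x)))\le\epsilon$. Following \cite{PWHD}, a point $y\in\R^n$ is \emph{generalized $\epsilon$-stationary} if some $x\in\M$ satisfies
\[
\dist\big(0,\PT(\nabla f(y)+\A^*\partial h(\A y))\big)\le\epsilon,\qquad\|x-y\|\le\epsilon .
\]
We work with a certificate that has two separate tolerances.

\begin{definition}
A point $x\in\M$ is an \emph{$(\epsilon,\delta)$-KKT point} if there are $z$ and $\zeta\in\partial h(z)$ with
\[
\|\PT(\nabla f(x)+\A^*\zeta)\|\le\epsilon,\qquad\|\A x-z\|\le\delta .
\]
\end{definition}

Part (i) of the next lemma is the conversion used in \cite{BW,PWHD}. Part (ii) gives a conclusion on the manifold itself and needs no surjectivity.

\begin{lemma}\label{lem:convert}
Let $x$ be an $(\epsilon,\delta)$-KKT point with $\epsilon\le1$.
\begin{itemize}
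\item[(i)] If $\A$ is surjective and $\delta\le\sigma_{\min}(\A)\epsilon/(1+\ell_{\nabla f})$, then $y=x-\A^\dagger(\A x-z)$ is generalized $2\epsilon$-stationary.
\item[(ii)] If Assumption \ref{as:wc} holds and $\delta\le\epsilon^2$, then $x$ is within distance $C\epsilon$ of a $C\epsilon$-stationary point of $\M$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\A y=z$ and $\|x-y\|\le\epsilon/(1+\ell_{\nabla f})$. Hence $\|\nabla f(y)-\nabla f(x)\|\le\epsilon$.

(ii) Weak convexity at $z$, together with $\|\zeta\|\le\ell_h$ and $\|\A x-z\|\le\epsilon^2$, gives
\[
\varphi(x')\ge\varphi(x)+\langle\nabla f(x)+\A^*\zeta,x'-x\rangle-C\epsilon^2-C\|x'-x\|^2 .
\]
For $x'\in\M$ the inner product is at least $-\epsilon\|x'-x\|-C\|x'-x\|^2$. Thus $\varphi(x')\ge\varphi(x)-C'\epsilon^2-C'\|x'-x\|^2$ on $\M$. A minimizer $\hat x$ of $\varphi+(C'+1)\|\cdot-x\|^2$ on $\M$ therefore satisfies $\|\hat x-x\|^2\le C'\epsilon^2$. By Fermat's rule, it is $2(C'+1)\|\hat x-x\|$-stationary.
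\end{proof}

\section{Riemannian smoothing extrapolation framework}
We first transfer the smoothed problem to a cube. A single large number $\lambda$ will measure both its conditioning and the required accuracy.

\begin{definition}
Let $\Phi:Q_j\to\R$, $g:Q_j\to\R^j$ and $x^0\in Q_j$. The triple $(\Phi,g,x^0)$ is \emph{$\lambda$-admissible} if, for all $x,x'\in Q_j$,
\begin{itemize}
\item[(a)] $|\Phi(x')-\Phi(x)|\le\lambda\|x'-x\|_\infty$;
\item[(b)] $\Phi(x')\le\Phi(x)+\langle g(x),x'-x\rangle+\frac\lambda2\|x'-x\|^2$;
\item[(c)] $\Phi(x)>\Phi(x^0)$ whenever $x$ is within distance $1/\lambda$ of the boundary of $Q_j$.
\end{itemize}
A \emph{solution} is a point $x$ with $\Phi(x)\le\Phi(x^0)$ and $\|g(x)\|_\infty\le1/\lambda$.
\end{definition}

The map $g$ need not be continuous or definable. Let $K=(2H+2)/r_0^2$ and $G(w)=F_\mu(\pi(w))+K\dist(w,\M)^2$ for $w\in U$. Define
\begin{equation}\label{eq:Phi}
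\Phi(w)=\min\{G(w),H+1\}\ \text{ on }U,\qquad\Phi(w)=H+1\ \text{ off }U.
\end{equation}
If $\Phi(w)=H+1$, put $g(w)=0$. Otherwise put
\[
g(w)=D\pi(w)^*b+2K(w-x),
\]
where $x=\pi(w)$ and $b$ is as in Lemma \ref{lem:moreau}. We fix a cube containing $U$ and identify it with $Q_n$ by a translation and a dilation. This multiplies $g$ by a constant. One evaluation of $(\Phi,g)$ has cost $\mathcal O(1)$.

\begin{lemma}\label{lem:reduce}
There is $C_1$, depending only on $\M$ and the data bounds, such that $(\Phi,g,x^0)$ is $\lambda$-admissible for all $x^0\in\M$, $\mu\le1$ and $\lambda\ge C_1/\mu$. If $w$ is a solution, then $x=\pi(w)$ is a $(C_1/\lambda,C_0\sqrt\mu)$-KKT point and $F_\mu(x)\le F_\mu(x^0)$.
\end{lemma}
\begin{proof}
If $w\in U$ and $\dist(w,\M)\ge r_0$, then $G(w)\geq H+2$. Hence $\Phi=H+1>\Phi(x^0)$ at distance at least $r_0$ from $\M$, which gives (c).

Property (b) is trivial at points where $\Phi=H+1$, so let $\Phi(w)<H+1$. If $\|w'-w\|\le r_0$, the segment $[w,w']$ lies in $U$ and $\Phi(w')\le G(w')$. Then (b) follows from \eqref{eq:upper}, the bound $\|b\|\le C_0/\mu$, and
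\[
\|\pi(w')-\pi(w)-D\pi(w)(w'-w)\|\le C\|w'-w\|^2,\qquad\dist(w',\M)^2\le\|w'-\pi(w)\|^2 .
\]
If $\|w'-w\|>r_0$, then (b) follows from $|\Phi|\le H+1$ and $\|g\|\le C/\mu$. So (b) holds with constant $C/\mu$. Together with $\|g\|\le C/\mu$, this implies (a).

A solution $w$ satisfies $F_\mu(x)\le G(w)=\Phi(w)\le F_\mu(x^0)$. The two terms of $g(w)$ are tangent and normal at $x$, and $D\pi(w)^*b=D\pi(w)^*\PT b$. By \eqref{eq:Dpi}, $\|\PT b\|\le2\|D\pi(w)^*b\|\le C/\lambda$. Lemma \ref{lem:moreau} gives the remaining conditions.
\end{proof}

\subsection{Nested extrapolation method}
Write $x=(y,t)\in Q_{j-1}\times[0,1]$, and let $g_y$ denote the first $j-1$ components of $g$. The method takes short descent steps. After each one it solves the problem in $y$ recursively, to much higher accuracy. A small linear tilt forces the resulting points to lie near boundedly many curves, and polynomial extrapolation then moves far along one of these curves.

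\begin{algo}[$\textsc{Solve}_j(\Phi,g,x^0,\lambda,m)$]\label{alg:solve}
The input is a $\lambda$-admissible triple and an integer $m\ge2$ with $\lambda\ge8j2^m$. Set
\[
x=x^0,\qquad s=\lambda^{-2},\qquad\lambda'=\lambda^{3m+4j+6},\qquad V=\lambda^{-4}\{\tfrac1m,\tfrac2m,\dots,1\}^{j-1}.
\]
Cycle repeatedly through $V$, which is a singleton if $j=1$. For each $v$, perform the following \emph{round}.
\begin{enumerate}
\item For $l=1,\dots,m$:
\begin{enumerate}
\item If $\|g(x)\|_\infty\le1/\lambda$, return $x$.
\item Choose $i$ with $|g_i(x)|>1/\lambda$, and set $(y,t)=x-2^{-l}s\operatorname{sign}(g_i(x))e_i$.
\item If $j\ge2$, replace $y$ by $\textsc{Solve}_{j-1}\big(\Phi(\cdot,t)-\langle v,\cdot\rangle,\ g_y(\cdot,t)-v,\ y,\ \lambda',\ m^2\big)$.
\item Set $x=(y_l,t_l):=(y,t)$. We call this point a \emph{sample}.
\end{enumerate}
\item For each nonempty $I\subset\{1,\dots,m\}$, let $p_I$ be the vector polynomial of degree less than $|I|$ with $p_I(t_l)=y_l$ for $l\in I$. For every $t'=t_{\max I}\pm2^is\in[0,1]$, $i=0,1,\dots$, the projection of $(p_I(t'),t')$ onto $Q_j$ is a \emph{candidate}. Replace $x$ by a point of least value $\Phi$ among $x$ and all candidates.
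\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:basic}
Algorithm \ref{alg:solve} is well defined and returns a solution. Moreover:
\begin{itemize}
\item[(i)] $\Phi(x)$ never increases, and the value of every sample is at least $\lambda^{-3}/8$ below the value at the start of its round;
\item[(ii)] every sample of a round with tilt $v$ satisfies $\|g_y(y_l,t_l)-v\|_\infty\le1/\lambda'$;
\item[(iii)] within a round, $\lambda^{-3}\le|t_l-t_{l'}|\le s$ for $l\ne l'$;
\item[(iv)] all $t_l$ of all rounds lie in one translate of $2^{-m}s\mathbb Z$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $j$. As long as $\Phi(x)\le\Phi(x^0)$, property (c) keeps step 1(b) inside $Q_j$. By (b), this step decreases $\Phi$ by at least
\[
2^{-l}s/\lambda-\tfrac\lambda2(2^{-l}s)^2\ge2^{-l-1}\lambda^{-3}.
\]
The oscillation of $\langle v,\cdot\rangle$ on $Q_{j-1}$ is $\|v\|_1\le j\lambda^{-4}\le2^{-m-3}\lambda^{-3}$, which is smaller than this decrease. Hence the triple in step 1(c) inherits (c). It also inherits (a) and (b) with constant $\lambda'$, and $\lambda'\ge8j2^{m^2}$.

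By induction, the recursive call returns a solution. This gives (ii), and shows that the call raises $\Phi$ by at most $\|v\|_1$. The net decrease in step $l$ is thus at least $2^{-l-2}\lambda^{-3}$, which proves (i). Since $\Phi$ is bounded, the algorithm terminates.

By (ii), $\|g_y\|_\infty\le1/\lambda$ at every sample. So for $l\ge2$ step 1(b) uses $i=j$, and $t_l-t_{l-1}=\pm2^{-l}s$. For $l<l'$ it follows that
\[
s\ge|t_{l'}-t_l|\ge2^{-l-1}s-\sum_{i=l+2}^{l'}2^{-i}s=2^{-l'}s\ge\lambda^{-3}.
\]
This is (iii), and it shows that the polynomials $p_I$ exist. All changes of $t$ are multiples of $2^{-m}s$, which gives (iv).
\end{proof}

The next lemma shows that at least one tilt confines the samples to a few curves.

\begin{lemma}\label{lem:curves}
Let $\F$ be a definable family of functions on $Q_j$. There are an integer $N$ and a definable family $\Gamma$ of maps $[0,1]\to Q_{j-1}$ with the following property. For every input of Algorithm \ref{alg:solve} with $\Phi\in\F$ and $m\ge N$, there are
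\begin{itemize}
\item a tilt $v\in V$,
\item maps $\gamma_1,\dots,\gamma_N\in\Gamma$, and
\item a union $E$ of at most $N$ intervals, each of length at most $\lambda^{-4}$,
\end{itemize}
such that every $(y,t)\in Q_j$ with $t\notin E$ and $\|g_y(y,t)-v\|_\infty\le1/\lambda'$ satisfies
\begin{equation}\label{eq:near}
\|y-\gamma_q(t)\|_\infty\le\sigma:=\lambda^{-3m-5}\quad\text{for some }q .
\end{equation}
\end{lemma}
\begin{proof}
For $j=1$ there is nothing to prove, so let $j\ge2$ and put $\tau=1/\lambda'$. Every set below belongs to a definable family in which $\lambda,\tau,\sigma,t,v$ and the parameters of $\Phi$ are independent real variables. By (O1), there is $N_0$, depending only on $\F$, such that each of these sets meets every line parallel to a coordinate axis in at most $N_0$ components. In this proof $C$ depends only on $N_0$ and $j$.

\emph{Step 1: a null set.} Let $\mathcal G_t$ be the set of $(y,u)\in Q_{j-1}\times[-1,1]^{j-1}$ such that
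\[
\Phi(y',t)\le\Phi(y,t)+\langle u,y'-y\rangle+\tfrac\lambda2\|y'-y\|^2\quad\text{for all }y'\in Q_{j-1}.
\]
We use Minty's parametrization \cite{Minty}. Adding the inequalities for two elements of $\mathcal G_t$ gives $\langle u-u',y-y'\rangle\le\lambda\|y-y'\|^2$. For $a=2\lambda y-u$ and $a'=2\lambda y'-u'$, this reads
\[
\langle a-a',y-y'\rangle\ge\lambda\|y-y'\|^2 .
\]
So $(y,u)$ is a Lipschitz function of $a\in\R^{j-1}$. For each $i<j$, let $y^{(i)}$ be the $i$-th coordinate of $y$. The set $W_{t,i}=\{(y^{(i)},u):(y,u)\in\mathcal G_t\}\subset\R^j$ is a Lipschitz image of a subset of $\R^{j-1}$, and therefore has volume zero.

\emph{Step 2: its neighborhood.} Thicken $W_{t,i}$ by $[-\tau,\tau]$ in each of the $j-1$ coordinates of $u$ in turn, and call the result $W^\tau_{t,i}$. Each thickening adds length at most $2N_0\tau$ on every line in that direction. All the sets lie in $[-2,2]^j$, so $\operatorname{vol}W^\tau_{t,i}\le C\tau$.

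Let $S_{t,i}(v)=\{\alpha\in[0,1]:(\alpha,v)\in W^\tau_{t,i}\}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_{\R^{j-1}}\int_0^1\sum_{i<j}\operatorname{length}(S_{t,i}(v))\,dt\,dv\le C\tau .
\end{equation}
Let $E(v)$ be the set of $t$ for which some $S_{t,i}(v)$ contains an interval of length $\sigma$. Call $v$ \emph{bad} if $E(v)$ contains an interval of length $\lambda^{-4}$. By \eqref{eq:fubini}, the bad set has volume at most $C\tau\lambda^4/\sigma$. The fraction of $[0,\lambda^{-4}]^{j-1}$ that it occupies is at most $C\tau\lambda^{4j}/\sigma=C/\lambda$.

\emph{Step 3: a good grid point.} Compare the uniform probability measures on $[0,\lambda^{-4}]$ and on $\lambda^{-4}\{\frac1m,\dots,1\}$. They differ by at most $N_0/m$ on any set with at most $N_0$ components. Exchanging them one coordinate at a time shows that the fraction of bad points in $V$ is at most $C/\lambda+jN_0/m$. Since $\lambda\ge2^m$, this is less than $1$ for $m\ge N$ if $N$ is large.

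Fix $v\in V$ that is not bad, and let $E=E(v)$. It has at most $N_0$ components, each of length at most $\lambda^{-4}$.

\emph{Step 4: the curves.} For $l\le N_0$, let $\alpha_{i,l}(t)$ be the infimum of the $l$-th component of $S_{t,i}(v)$, or $0$ if there is no such component. Let the $\gamma_q$ be all maps $(\alpha_{1,l_1},\dots,\alpha_{j-1,l_{j-1}})$. We take $N\ge N_0^{j-1}$ and allow repetitions. As the parameters vary, these maps form a definable family $\Gamma$.

If $\|g_y(y,t)-v\|_\infty\le\tau$, then $(y,g_y(y,t))\in\mathcal G_t$ by (b). Hence $y^{(i)}\in S_{t,i}(v)$ for every $i<j$. For $t\notin E$, the components of these sets have length at most $\sigma$. This proves \eqref{eq:near}.
\end{proof}

\begin{proposition}\label{prop:cost}
For every definable family $\F$ of functions on $Q_j$ there is $\kappa\geq2$ with the following property. For each $m\ge\kappa$ there is $C_m$ such that Algorithm \ref{alg:solve}, on any input with $\Phi\in\F$, uses at most $C_m\lambda^{\kappa/m}$ evaluations of $(\Phi,g)$ and arithmetic operations.
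\end{proposition}
\begin{proof}
Let $m\ge2N$, and take $v$, $\gamma_q$ and $E$ from Lemma \ref{lem:curves}. Put
\[
k=\lceil m/(2N)\rceil,\qquad\theta=\lambda^{-5/k}/66,\qquad\psi_q(t)=\Phi(\gamma_q(t),t).
\]
By (O2), there is a set $Z\subset[0,1]$ of at most $C_m$ points, including $0$ and $1$, such that on each component of $[0,1]\setminus Z$:
\begin{itemize}
\item every $\psi_q$ is monotone;
\item every coordinate of every $\gamma_q$ satisfies the smoothness and sign conditions of Lemma \ref{lem:der}.
\end{itemize}

We count the completed rounds with tilt $v$. In such a round, at most $N$ of the $t_l$ lie in $E$, by Lemma \ref{lem:basic}(iii). The other samples, at least $m/2$ in number, satisfy \eqref{eq:near}. So there is a set $I$ of $k$ indices whose samples satisfy \eqref{eq:near} with the same $q$. Give the round the \emph{label} $(q,\bar t)$, where $\bar t=t_{\max I}$, and let $r=\dist(\bar t,Z)$.

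\emph{Rounds with $r<s/\theta$.} Two rounds with the same label would contain samples whose values differ by at most $2\lambda\sigma<\lambda^{-3}/8$. This contradicts Lemma \ref{lem:basic}(i), so the labels are distinct. By Lemma \ref{lem:basic}(iv), there are at most $N|Z|(2^{m+1}/\theta+1)$ such rounds.

\emph{Rounds with $r\ge s/\theta$.} Choose $i\ge0$ with $\theta r\le2^is<2\theta r$, and let $t'$ be either of $\bar t\pm2^is$. The nodes $t_l$, $l\in I$, are within $s\le\theta r$ of $\bar t$, and hence within $3\theta r$ of $t'$.

On $[\bar t-r/2,\bar t+r/2]$, Lemma \ref{lem:der} with radius $r/4$ gives $\|\gamma_q^{(k)}\|_\infty\le(8k/r)^k$. By Lemma \ref{lem:basic}(iii), the Lagrange basis polynomials of the nodes are at most $\lambda^{3(k-1)}$ in absolute value on $[0,1]$. The interpolation remainder formula and \eqref{eq:near} now yield
\[
\|p_I(t')-\gamma_q(t')\|_\infty\le\frac{(8k/r)^k(3\theta r)^k}{k!}+k\sigma\lambda^{3(k-1)}
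\le(24e\theta)^k+\lambda^{-5}\le2\lambda^{-5}.
\]
Projection onto the cube does not increase this error. By (a), the corresponding candidate has value at most $\psi_q(t')+2\lambda^{-4}$. Both signs are tried and $\psi_q$ is monotone, so the point $x$ at the end of the round satisfies
\[
\Phi(x)\le\psi_q(t)+2\lambda^{-4}\qquad\text{whenever }|t-\bar t|\le\theta r .
\]
Suppose that a later round had a label $(q,t)$ with $|t-\bar t|\le\theta r$. It would contain a sample of value at least $\psi_q(t)-\lambda\sigma\ge\Phi(x)-3\lambda^{-4}$. As $\lambda\ge32$, this contradicts Lemma \ref{lem:basic}(i).

Now group these rounds by $q$, by the point of $Z$ nearest to $\bar t$, and by the dyadic range $[R,2R)$ containing $r$. There are at most $C_m\log\lambda$ groups. Within a group, the numbers $\bar t$ are $\theta R$-separated and lie in an interval of length $4R$. So each group has at most $4/\theta+1$ members.

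\emph{Total cost.} We have shown that at most $C_m\lambda^{5/k}\log\lambda$ rounds with tilt $v$ are completed. This tilt recurs every $m^{j-1}$ rounds, so the total number of rounds is at most $C_m\lambda^{10N/m}\log\lambda$.

A round uses $C_m\log\lambda$ evaluations and operations, and $m$ recursive calls if $j\ge2$. The functions $\Phi(\cdot,t)-\langle v,\cdot\rangle$, with $\Phi\in\F$ and $t,v$ arbitrary, form a definable family on $Q_{j-1}$. By induction on $j$, it has a constant $\kappa'$; put $\kappa'=0$ if $j=1$. For $m\ge\kappa'$, each recursive call costs at most
\[
C_m(\lambda')^{\kappa'/m^2}\le C_m\lambda^{(4j+9)\kappa'/m}.
\]
Since $\log^2\lambda\le C_m\lambda^{1/m}$, the claim holds with $\kappa=10N+1+(4j+9)\kappa'$.
\end{proof}

\subsection{Riemannian smoothing extrapolation method with epochs}
The number $\kappa$ is unknown to the algorithm, and the best $m$ depends on the tolerances. We therefore try all values of $m$ with increasing budgets.

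\begin{algo}\label{alg:epoch}
The input is $x^0\in\M$ and $\epsilon,\delta\in(0,1)$. Set $\mu=\min\{1,(\delta/C_0)^2\}$, and define $(\Phi,g)$ as in \eqref{eq:Phi}. For each epoch $l=2,3,\dots$ and each $m=2,\dots,l$, run
\[
\textsc{Solve}_n(\Phi,g,x^0,\lambda_m,m),\qquad\lambda_m=\max\{C_1/\mu,\ C_1/\epsilon,\ 8n2^m\},
\]
and abandon the run if its cost exceeds $2^l$. As soon as a run returns a point $w$, output $\pi(w)$.
\end{algo}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:basic} and \ref{as:def} hold. Algorithm \ref{alg:epoch} returns an $(\epsilon,\delta)$-KKT point $x$ with $F_\mu(x)\le F_\mu(x^0)$. For every $\eta>0$ there is $C_\eta$, independent of $\epsilon$, $\delta$ and $x^0$, such that its cost is at most
\[
C_\eta(\epsilon\delta)^{-\eta}.
\]
For fixed $\M$, the same $C_\eta$ serves all members of a definable family of triples $(f,h,\A)$ with common data bounds. Consequently, for every $\eta>0$, cost $\mathcal O(\epsilon^{-\eta})$ suffices to find
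\begin{itemize}
\item[(i)] a generalized $\epsilon$-stationary point, if $\A$ is surjective;
\item[(ii)] a point of $\M$ within distance $\epsilon$ of an $\epsilon$-stationary point, if Assumption \ref{as:wc} holds.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:reduce} and \ref{lem:basic}, any run that finishes gives a correct output.

The projection $\pi$ and the function $(u,\mu)\mapsto h_\mu(u)$ are given by first-order formulas in $\M$ and $h$. So the functions \eqref{eq:Phi} form a definable family as $\mu$ and the parameters of $(f,h,\A)$ vary. Let $\kappa$ be its constant from Proposition \ref{prop:cost}, and fix $m\ge\max\{\kappa,4\kappa/\eta\}$.

Since $\lambda_m\le C_m(\epsilon\delta)^{-2}$, the run with this $m$ has cost at most $B=C_m(\epsilon\delta)^{-\eta/2}$. The algorithm thus stops by epoch $l=\max\{m,\lceil\log_2B\rceil\}$. Its total cost is $\mathcal O(l2^l)\le C_\eta(\epsilon\delta)^{-\eta}$. Statements (i) and (ii) follow from Lemma \ref{lem:convert}, because $\eta$ is arbitrary.
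\end{proof}

\subsection{Optimality of the rate}
We show that the uniform bound in Theorem \ref{thm:main} cannot be replaced by any one subpolynomial function. We take $h=0$, so that the theorem guarantees $\|\grad f(x)\|\le\epsilon$ and $f(x)\le f(x^0)$.

We need the following theorem of Rolin, Speissegger and Wilkie \cite{RSW}. Let $M_k=k!B_k$, where $(B_k)$ is nondecreasing and log-convex, $B_0\ge1$, and $\sum_kM_k/M_{k+1}=\infty$. Then one o-minimal structure contains all $C^\infty$ functions $\xi$ on $[-1,1]$ for which there is $A$ with $|\xi^{(k)}|\le A^{k+1}M_k$ for all $k$. By rescaling, the same holds on any compact interval.

\begin{theorem}\label{thm:lower}
Let $\omega:(0,1)\to[1,\infty)$ satisfy $\epsilon^\eta\omega(\epsilon)\to0$ as $\epsilon\to0$, for every $\eta>0$. Let $\M$ be the unit sphere in $\R^3$. For every randomized algorithm there are
\begin{itemize}
\item a family $(f_w)_{0<w\le1}$, definable in some o-minimal structure and bounded in $C^2(\R^3)$,
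\item a point $x^0\in\M$, and sequences $w_i\to0$ and $\epsilon_i\to0$,
\end{itemize}
with the following property. The probability that the algorithm finds, within $\omega(\epsilon_i)$ oracle calls, a point $x\in\M$ with $\|\grad f_{w_i}(x)\|\le\epsilon_i$ and $f_{w_i}(x)\le f_{w_i}(x^0)$ tends to zero.
\end{theorem}
\begin{proof}
\emph{Step 1: a random definable curve.} Set $K_1=5$. Given $K_i$, choose an integer $T_i$ and put
\[
n_i=(T_i+1)^4,\qquad w_i=n_i^{-K_i-1},\qquad\epsilon_i=w_i^3 .
\]
Since $\omega$ is subpolynomial, we can take $T_i$ so large that $T_i\ge\omega(\epsilon_i)$ and $n_i\ge16n_{i-1}$, where $n_0=1$. Then choose an integer $K_{i+1}>K_i$ with $\sum_{k=1}^{K_{i+1}-3}1/k\ge in_i$.

Let $P_i$ be independent trigonometric polynomials of degree $n_i$, each with $2n_i+1$ independent standard normal coefficients. Put $\xi=\sum_in_i^{-K_i}P_i$, which is almost surely smooth. Let $\Omega$ be the event that, for every $i$, all coefficients of $P_i$ are at most $n_i$ in absolute value. A union bound shows that $\Omega$ has positive probability. On $\Omega$,
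\[
|\xi^{(k)}|\le\sum_i3n_i^{k+2-K_i}\le B_k:=\max\Big\{1,\ \sup_in_i^{k+3-K_i}\Big\}.
\]
The sequence $(B_k)$ is finite, nondecreasing and log-convex, and $B_0=B_1=B_2=1$. If $k+1\le K_{i+1}-3$, then $B_{k+1}\le n_iB_k$. Hence $\sum_kM_k/M_{k+1}\ge i$ for every $i$. By \cite{RSW}, the restriction of $\xi$ to $[-1,5]$ is definable on the event $\Omega$.

\emph{Step 2: the functions.} Let $\beta(u)=\max\{1-u^2,0\}^3$ and
\[
\Psi_w(t,y)=-w^2\beta\Big(\frac{t-2}3\Big)\beta\Big(\frac{y-\xi(t)}w\Big),\qquad x^0=(0,\xi(0)).
\]
On $\Omega$, these functions are supported in $[-1,5]\times[-2,2]$ and are uniformly bounded in $C^2$. Transfer them to the sphere by stereographic projection. Extend them radially to $\R^3$ with a fixed semialgebraic $C^2$ cutoff, and call the result $f_w$. An oracle call to $f_w$ is determined by $\Psi_w$ and $\nabla\Psi_w$ at one point.

If $\Psi_w(t,y)\le\Psi_w(x^0)$, then $t\in[0,4]$ and $\beta((y-\xi(t))/w)\ge\beta(2/3)$. If also $t\le1$, the derivative of $\Psi_w$ in the direction $(1,\xi'(t))$ is at most $-cw^2$. So, on $\Omega$ and for large $i$, a successful output must satisfy
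\begin{equation}\label{eq:success}
t>1,\qquad\Psi_{w_i}(t,y)\ne0 .
\end{equation}

\emph{Step 3: a simulation.} Fix $i$ and drop it from the notation. Condition on the random choices of the algorithm and on all the polynomials except $P=P_i$. Stop the algorithm after at most $T$ calls, and treat its output as one further query.

Initially reveal $\xi(0)$ and $\xi'(0)$. Let $t^*$ be the largest abscissa revealed so far. Answer a query $(t,y)$ as follows.
\begin{itemize}
\item If $t\notin[-1,5]$, answer zero, which is correct.
\item If $-1\le t\le t^*+1/(T+1)$, reveal $\xi(t)$ and $\xi'(t)$, and answer correctly.
\item Otherwise \emph{guess} that the value and the gradient are zero.
\end{itemize}
If no guess is wrong, the simulation agrees with the true run. Since $t^*\le1$ throughout, the output then violates \eqref{eq:success}.

The simulation depends only on adaptively revealed linear functionals of the coefficients of $P$. Given these, the component of the coefficient vector in their common kernel is still standard Gaussian. Consider a guess at $t$, made when the revealed abscissas are $t_1,\dots,t_q$, where $q\le T+1$. The trigonometric polynomial
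\[
p(u)=\cos^{2(n-q)}\Big(\frac{u-t}2\Big)\prod_{l=1}^q\frac{\sin^2((u-t_l)/2)}{\sin^2((t-t_l)/2)}
\]
has degree at most $n$, lies in that kernel, and has $p(t)=1$.

Because $1/(T+1)<t-t_l\le6$, each factor of the product is at most $(1+C(T+1)|u-t|)^2$. On the period centered at $t$ we obtain
\[
|p(u)|\le\exp\big(-n(u-t)^2/8+C\sqrt n\,|u-t|\big)\le C .
\]
By Parseval's identity, the coefficient vector of $p$ has norm at most $C$. So the conditional standard deviation of $\xi(t)$ is at least $cn^{-K}$. The guess is wrong only if $|y-\xi(t)|<w$, which has conditional probability at most $Cwn^K=C/n$.

Thus \eqref{eq:success} has probability at most $C(T_i+1)/n_i=Cn_i^{-3/4}$, and these bounds are summable. For almost every $\xi$, its probability over the random choices of the algorithm therefore tends to zero. Choose such a $\xi$ in $\Omega$.
\end{proof}

\subsection{Riemannian smoothing sampling method without definability}
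We finally return to the assumptions of \cite{PWHD}, with $\rho$ and $\ell_h$ known. Let $\mu=\min\{1,1/(2\rho),\delta/\ell_h\}$. Then $\nabla h_\mu$ is $\mu^{-1}$-Lipschitz and bounded by $\ell_h$ \cite{BW}. Hence every $x\in\M$ with $\|\grad F_\mu(x)\|\le\epsilon$ is an $(\epsilon,\delta)$-KKT point. Moreover, $h_\mu$ is $2\rho$-weakly convex, because $h(z)+\|z-u\|^2/(2\mu)+\rho\|u\|^2$ is jointly convex in $(z,u)$.

For $u\in T_x\M$, let $\mathcal R_x(u)=\pi(x+u)$ and $\hat F_x=F_\mu\circ\mathcal R_x$. By compactness and the inverse function theorem, there is $r_1>0$ such that for $\|u\|\le r_1$,
\[
\|\mathcal R_x(u)-x\|\le2\|u\|,\qquad\|\grad F_\mu(\mathcal R_x(u))\|\le2\|\nabla\hat F_x(u)\|,
\]
and every $x'\in\M$ with $\|x'-x\|\le r_1/2$ equals $\mathcal R_x(u)$ for some $\|u\|\le2\|x'-x\|$.

There is also $L\ge1$, independent of $x$ and $\mu$, such that on the ball of radius $r_1$ the function $\hat F_x$ is $L$-Lipschitz and $L$-weakly convex, with an $(L/\mu)$-Lipschitz gradient. For weak convexity, insert the Taylor expansion of $\mathcal R_x$ into the weak convexity inequality of $F_\mu$, and use that $\nabla F_\mu$ is bounded on $\M$ uniformly in $\mu$.

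Put $a=\epsilon/(4L)$, $r=\epsilon^{4/(d+4)}$ and $\Delta=3Lr^2$. Let $\epsilon$ be so small that $a\le r\le r_1/2$. Fix a maximal $r$-separated set $\mathcal N\subset\M$, and let $\nu(x)$ be a point of $\mathcal N$ nearest to $x$. Join two points of $\mathcal N$ if their distance is at most $5r$. By volume comparison, this graph has at most $Cr^{-d}$ vertices and degree at most $C$. We use two subroutines.
\begin{itemize}
\item $\textsc{Cell}(v)$ minimizes $\hat F_v+\frac L2\|\cdot\|^2$ over $\|u\|\le2r$ to accuracy $Lr^2$. It returns $p(v)=\mathcal R_v(u)$ and $\psi(v)=F_\mu(p(v))$.
\item $\textsc{Step}(x)$ minimizes $\chi=\hat F_x+L\|\cdot\|^2$ over $\|u\|\le a$ to accuracy $\mu La^2/8$, with $\chi(u)\le\chi(0)$. It moves to $x^+=\mathcal R_x(u)$. If $\|u\|<a/2$, the whole algorithm stops and outputs $x^+$.
\end{itemize}
Both problems are convex. The ellipsoid method minimizes a convex function of oscillation $B$ over a ball to accuracy $\alpha$ with $\mathcal O(d^2\log(2+B/\alpha))$ evaluations \cite{Bub}. So each subroutine is deterministic and takes $\mathcal O(\log(1/(\epsilon\delta)))$ oracle calls.

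\begin{algo}\label{alg:sample}\leavevmode
\begin{enumerate}
\item Apply $\textsc{Cell}$ to $S=\lceil r^{-d/2}\rceil$ independent uniform points of $\mathcal N$. Let $\vartheta$ be the least value $\psi(v)$ found.
\item From the corresponding $p(v)$, iterate $\textsc{Step}$ until reaching $\bar x$ with $F_\mu(\bar x)<\vartheta-\Delta$.
\item By breadth-first search, find the component $\mathcal W$ of $\{v:\psi(v)<\vartheta\}$ that contains $\nu(\bar x)$. Let $v^*$ minimize $\psi$ on $\mathcal W$.
\item Iterate $\textsc{Step}$ from whichever of $\bar x$ and $p(v^*)$ has the smaller value.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{as:basic} and \ref{as:wc} hold. For small $\epsilon$ and all $\delta\in(0,1)$, Algorithm \ref{alg:sample} always returns an $(\epsilon,\delta)$-KKT point. Its expected number of oracle calls is
\[
\mathcal O\big(\epsilon^{-2d/(d+4)}\log(1/(\epsilon\delta))\big).
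\]
\end{theorem}
\begin{proof}
Consider a call of $\textsc{Step}$ with $\|u\|<a/2$. The gradient of $\chi$ is $(3L/\mu)$-Lipschitz. If $\|\nabla\chi(u)\|\ge La$, a move of length $\mu a/3$ against the gradient stays feasible and lowers $\chi$ by at least $\mu La^2/6$. This contradicts the accuracy of $u$. Hence $\|\nabla\hat F_x(u)\|\le2La$ and $\|\grad F_\mu(x^+)\|\le\epsilon$, so any output is correct.

Every other call lowers $F_\mu$ by at least $L\|u\|^2\ge La^2/4$. Thus stage 2 makes $\mathcal O(r^2/a^2)$ calls.

By the definition of $\textsc{Cell}$,
\begin{equation}\label{eq:cell}
\|p(v)-v\|\le4r,\qquad\psi(\nu(x))\le F_\mu(x)+\Delta\quad(x\in\M).
\end{equation}
So $\psi(\nu(x))<\vartheta$ for $x=\bar x$ and for all iterates $x$ of stage 4. For the first of these iterates, $\nu(x)$ equals $\nu(\bar x)$ or is within $5r$ of $v^*$. The vertices of consecutive iterates are within $2r+2a\le5r$ of each other. Therefore $\nu(x)\in\mathcal W$ throughout stage 4, and \eqref{eq:cell} gives $F_\mu(x)\ge\psi(v^*)-\Delta$. This stage starts at a value of at most $\psi(v^*)$, so it also makes $\mathcal O(r^2/a^2)$ calls.

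Order the vertices by $\psi$. If at least $i$ vertices have $\psi<\vartheta$, then stage 1 missed the first $i$ vertices. Hence
\[
\mathbb E|\mathcal W|\le\sum_{i=1}^{|\mathcal N|}\Big(1-\frac i{|\mathcal N|}\Big)^S\le\frac{|\mathcal N|}{S+1}\le Cr^{-d/2}.
\]
Stage 3 calls $\textsc{Cell}$ at most $C|\mathcal W|$ times. The expected number of subroutine calls is therefore $\mathcal O(r^{-d/2}+r^2/a^2)=\mathcal O(\epsilon^{-2d/(d+4)})$.
\end{proof}

Lemma \ref{lem:convert} turns this into the bound $\mathcal O(\epsilon^{-2d/(d+4)}\log(1/\epsilon))$ for generalized $\epsilon$-stationarity when $\A$ is surjective. Alternating the oracle calls of Algorithms \ref{alg:epoch} and \ref{alg:sample} gives one method with both oracle bounds, so it need not be known whether the data are definable.

\section{Conclusions}
On a fixed compact manifold, the exponent $3$ of \cite{PWHD} can be lowered to $2d/(d+4)$ in general, up to a logarithm, and to any positive number for definable data. The second statement survives the removal of weak convexity and Lipschitz continuity of $h$, and its uniform version is optimal for descent algorithms. The price is a very large constant, caused by nesting over the coordinates. It remains open whether a subpolynomial rate is possible with moderate dependence on the dimension for structured models such as sparse principal component analysis.

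\begin{thebibliography}{99}\small
\bibitem{Ald} D. Aldous. Minimization algorithms and random walk on the $d$-cube. Ann. Probab. 11, 1983.
\bibitem{AG} E. Allgower, K. Georg. Numerical Continuation Methods. Springer, 1990.
\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 2009.
\bibitem{BR} A. Beck, I. Rosset. A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. SIAM J. Optim. 33, 2023.
\bibitem{BW} A. B\"ohm, S. Wright. Variable smoothing for weakly convex composite functions. J. Optim. Theory Appl. 188, 2021.
\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8, 2015.
\bibitem{BM} S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
\bibitem{CMSZ} S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. SIAM J. Optim. 30, 2020.
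\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
\bibitem{DJ} D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Preprint, 2022.
\bibitem{DHWW} K. Deng, J. Hu, J. Wu, Z. Wen. Oracle complexities of augmented Lagrangian methods for nonsmooth composite optimization on a compact submanifold. Math. Oper. Res., 2025.
\bibitem{vdD} L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
\bibitem{vdDM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.
\bibitem{GT} I. Gelfand, M. Tsetlin. The principle of nonlocal search in automatic optimization systems. Dokl. Akad. Nauk SSSR 137, 1961.
\bibitem{HLQP} H. He, R. Liu, Y. Qian, S. Pan. An inexact variable metric proximal linearization method for composite optimization on manifolds. arXiv:2508.12003.
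\bibitem{HZ} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. Math. Program. 213, 2025.
\bibitem{Josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. 202, 2023.
\bibitem{Gaps} Large initial gaps in weakly convex optimization. arXiv:2612.06342.
\bibitem{Minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.
\bibitem{Ou} W. Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{PWHD} Z. Peng, W. Wu, J. Hu, K. Deng. Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space. arXiv:2212.03526.
\bibitem{PW} J. Pila, A. Wilkie. The rational points of a definable set. Duke Math. J. 133, 2006.
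\bibitem{RSW} J.-P. Rolin, P. Speissegger, A. Wilkie. Quasianalytic Denjoy--Carleman classes and o-minimality. J. Amer. Math. Soc. 16, 2003.
\bibitem{SDH} W. Si, Z. Deng, W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.
\bibitem{Vav} S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim. 3, 1993.
\bibitem{YC} Y. Yomdin, G. Comte. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer, 2004.
\bibitem{ZYMX} Z. Zheng, X. Yu, S. Ma, L. Xue. A new inexact manifold proximal linear algorithm with adaptive stopping criteria. arXiv:2508.19234.
\end{thebibliography}
\end{document}
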